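# A Sharp Threshold for Estimating the Number of Communities in Sparse Stochastic Block Models by Multiple Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jha, Li and Barnett proposed a sequential multiple test for the number $K$ of communities in a stochastic block model with edge probabilities of order $n^{-\gamma}$. Their consistency result allows $K=O(n^{(1-3\gamma)/(4-3\gamma)})$ and presupposes exact recovery of the labels. We show that the true limit is of order $n^{1-\gamma}/\log n$ for every $\gamma\in[0,1)$, and we find its constant. For a growing number of balanced communities, with comparable within- and between-community probabilities $p>q$, the threshold for estimating $K$ exactly is $(n/K)D(p\|q)=2\log K$, where $D$ is the Bernoulli Kullback–Leibler divergence. Above the threshold, a sequential multiple test whose only input besides the graph is its level returns $K$, even if community sizes and edge probabilities are heterogeneous. Its probability of overestimation is at most the nominal level for every block model and every $n$. Below the threshold, no procedure can tell $K$ communities from $K-1$, or from one. The test uses exhaustive search, so these results concern statistical and not computational limits.

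## 1. Introduction

### 1.1 Motivation

In applications such as single-cell clustering, similarity graphs are sparse and the number of groups grows with the sample. With this in mind, Jha, Li and Barnett (2022) introduced a sequential multiple test (SMT) for the number $K$ of communities in a stochastic block model (SBM). SMT raises a candidate value until every fitted block passes a Tracy–Widom test of being Erdős–Rényi.

Their main result is consistency for $K=O(n^{(1-3\gamma)/(4-3\gamma)})$ at sparsity $\rho_n=n^{-\gamma}$, given a clustering method that labels every node correctly. This exponent never exceeds $1/4$ and vanishes at $\gamma=1/3$. We determine how many communities can actually be counted at a given sparsity.

### 1.2 Background

For fixed $K$, consistent estimators include penalized likelihood (Wang and Bickel, 2017) and stepwise goodness of fit, for which Jin et al. (2023) also give a lower bound. Cerqueira, Leonardi and Matias (2026) prove consistency of penalized likelihood at any diverging average degree. Yanchenko, Williams and Martin (2026) apply universal inference to the problem.

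For growing $K$, most methods are spectral. Lei (2016) allows $K$ almost of order $n^{1/6}$ in dense graphs, and Wu et al. (2026) require $K^2=o(n^{1/3}\rho_n)$. The Bethe Hessian (Le and Levina, 2022; Hwang et al., 2024) and semidefinite programming (Yan, Sarkar and Cheng, 2018) handle sparser graphs. The guarantees we know for these methods need a signal at least of Kesten–Stigum order. When all edge probabilities have order $\rho_n$, this means $K=O(\sqrt{n\rho_n})$.

Other tasks are known to be possible with less signal.

- For fixed large $K$, Banks et al. (2016) and Abbe and Sandon (2018) detect communities below the Kesten–Stigum bound. The upper bound of Banks et al. is asymptotic to our threshold. In the assortative case their lower bound is smaller by a factor of at least about two.
- The same constant governs the scan test for one planted dense subgraph (Arias-Castro and Verzelen, 2014).
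- Chen and Xu (2016) and Chin et al. (2025) study recovery when $K$ is known and growing.

Rush et al. (2022) and Skeja et al. (2026) study the limits of low-degree tests for counting planted communities.

Exact counting has a difficulty that detection does not. Evidence against $K=1$ accumulates over all communities. Evidence against $K-1$ may come from just one, and it must defeat about $K^n$ labelings, each with of order $K^2$ free parameters. Comparing that evidence with a global penalty $n\log K$ loses a factor $K$.

This paper makes three contributions. i) We construct a sequential multiple test whose level is valid in finite samples for every SBM, with no recovery assumption. ii) We show that it returns $K$ as soon as the signal exceeds $(2+\varepsilon)\log K$ by a constant. iii) We show that no estimator can lower the constant $2$, however fast $K$ diverges up to order $n/\log n$.

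Section 2 defines the procedure, Section 3 states the results and Section 4 discusses their limitations. The Supplement that follows contains all proofs.

## 2. Preliminaries

### 2.1 Stochastic Block Model

A membership vector $g$ splits $[n]$ into nonempty communities $C_1,\dots,C_K$ of sizes $N_1,\dots,N_K$. Given a symmetric matrix $G\in[0,1]^{K\times K}$, the entries $A_{uv}$, $u<v$, of the adjacency matrix are independent Bernoulli variables with means $P_{uv}=G(g_u,g_v)$. Put $m=n/K$ and

$$D(x\|y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}=\int_y^x\frac{x-z}{z(1-z)}\,dz. \tag{1}$$

We use the standard Hellinger and chi-square bounds

$$(\sqrt x-\sqrt y)^2\le D(x\|y)\le\frac{(x-y)^2}{y(1-y)}. \tag{2}$$

### 2.2 Main Idea

We accept $k$ if *some* partition into $k$ blocks passes a family of tests. The true partition is a candidate, so the level does not depend on any clustering algorithm. This principle comes from one-sided inference (Donoho, 1988) and multiscale change-point estimation (Frick, Munk and Sieling, 2014).

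The tests work at two scales. As in SMT, each block is tested for being Erdős–Rényi. A search inside a block of order $m$ nodes costs only $O(1)$ per node in multiplicity, and it prevents two communities from sharing that block. A second search runs over the whole graph and costs about $\log K$ per node. It prevents a community from being scattered over many blocks, and it alone determines the threshold.

A *window* of order $s$ in $U\subseteq[n]$ is a set $W$ of node pairs of one of two types.

- Type $j=1$ is the set $\langle S\rangle$ of pairs inside $S\subseteq U$, where $|S|=s\ge2$.
- Type $j=2$ is the set $\langle S,S'\rangle$ of pairs between disjoint sets $S,S'\subseteq U$, where $|S|=|S'|=s\ge1$.

Its penalty is $\operatorname{pen}_U(W)=js\log(e|U|/s)$. For a symmetric matrix $H$, we write $H(W)$ for the average of its entries over $W$.

The tests are calibrated by the following classical bound.

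**Lemma 2.1** (after Hoeffding, 1963). *Let $X$ be a sum of independent binomial or hypergeometric variables with $M$ draws in total, and let $\mu=\mathbb EX/M$. Then $\mathbb P\{MD(X/M\|\mu)>x\}\le2e^{-x}$ for $x\ge0$.*

Indeed, Hoeffding's Theorem 4 says that a convex function of a sample sum has no larger expectation without replacement than with replacement. Together with the AM–GM inequality, it gives $\mathbb Ee^{\lambda X}\le(1-\mu+\mu e^\lambda)^M$ for all real $\lambda$. Chernoff's bound then applies to each tail.

### 2.3 Sequential Test for the Number of Communities

Let $h$ be a partition with blocks $V_1,\dots,V_k$. Let $\hat G_h(i,l)$ be the average of $A$ over pairs of distinct nodes with labels $i$ and $l$, or zero if there is no such pair. Set $\hat P_h(u,v)=\hat G_h(h_u,h_v)$ and

$$T(h)=\max_{U\in\{[n],V_1,\dots,V_k\}}\ \max_{W\text{ in }U}\Big\{|W|\,D\big(A(W)\,\|\,\hat P_h(W)\big)-\operatorname{pen}_U(W)\Big\}.$$

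**Algorithm 1** (sequential scan test at level $\alpha\in(0,1)$).

1. Set $t=\log(8n/\alpha)$ and $k=1$.
2. Compute $T_{n,k}$, the minimum of $T(h)$ over partitions into $k$ blocks.
3. If $T_{n,k}\le t$, output $\hat K=k$. Otherwise increase $k$ by one and return to Step 2.

The algorithm stops by $k=n$, where $\hat P_h=A$. Throughout, $\tau=\log(8n^2/\alpha)$, so $\tau\ge t$.

## 3. Main Results

### 3.1 Finite-Sample Null Bound

**Theorem 3.1** (Level). *For every $n\ge2$ and every SBM with $K$ communities, $\mathbb P(\hat K>K)\le\alpha$.*

Thus $\hat K$ is a lower confidence bound for $K$, with no condition on sparsity, balance or assortativity.

### 3.2 Power

For $K\ge2$, write $p_a=G(a,a)$, $q=\max_{a\ne b}G(a,b)$ and $\Delta=\min_ap_a-q$. We measure the signal by

$$\Lambda=\min_a N_a\,D(p_a\|q).$$

The following assumptions involve a constant $L\ge2$, which the algorithm does not use.

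**A.1** (Balancedness) $m/L\le N_a\le Lm$ for all $a$.

**A.2** (Assortativity on a common scale) $q<p_a\le\min\{Lq,\,1-1/L\}$ and $p_a-q\le L\Delta$ for all $a$.

The off-diagonal entries of $G$ are arbitrary in $[0,q]$. The matrix $G$ may be singular, and the ratios $p_a/q$ may tend to one.

**Theorem 3.2** (Power at the sharp constant). *For $\varepsilon\in(0,1]$ and $L\ge2$ there is a constant $c_0=c_0(\varepsilon,L)$ such that, if A.1 and A.2 hold and*

$$\Lambda\ge(2+\varepsilon)\log K+c_0(1+\tau/m), \tag{3}$$

*then $\mathbb P(\hat K=K)\ge1-2\alpha$.*

If the sharp constant is not required, A.1 and A.2 can be dropped.

**Proposition 3.3.** *Let $K\ge2$ and $q_a=\max_{b\ne a}G(a,b)$. Suppose that every $a$ satisfies $p_a>q_a$ and*

$$(N_a-1)(\sqrt{p_a}-\sqrt{q_a})^2\ge40\{\log(en/N_a)+\tau/N_a\}.$$

*Then $\mathbb P(\hat K=K)\ge1-2\alpha$.*

### 3.3 Lower Bound and Consistency

Let $\mathsf P_{K,p,q}$ be the law of $A$ when $G$ equals $p$ on the diagonal and $q$ elsewhere, and the labels are drawn as follows.

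- Case I, $m\ge\log^2K$: the labels are independent and uniform on $[K]$.
- Case II, $m<\log^2K$: the labels are a uniformly random rearrangement of a fixed vector whose communities have sizes $\lfloor m\rfloor$ or $\lceil m\rceil$.

If $K,m\to\infty$, then in both cases all community sizes are $(1+o(1))m$ with probability tending to one. Let $\pi$ be the probability that two given nodes share a label.

**Theorem 3.4** (Lower bound). *Fix $\varepsilon\in(0,1]$ and $L\ge2$. Let $K\to\infty$, $m\to\infty$, $q<p\le\min\{Lq,1-1/L\}$ and*

$$mD(p\|q)\le(2-\varepsilon)\log K.$$

*(i) The total variation distance between $\mathsf P_{K,p,q}$ and the Erdős–Rényi law with edge probability $\bar q=q+\pi(p-q)$ tends to zero.*

*(ii) There is $q'=q+O((p-q)/K)$ such that the total variation distance between $\mathsf P_{K,p,q}$ and $\mathsf P_{K-1,p,q'}$ tends to zero.*

Let $\Theta(n,K,c)$ be the class of SBMs with $n$ nodes and $K$ communities that satisfy A.1, A.2 and $\Lambda\ge c\log K$.

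**Corollary 3.5** (Sharp threshold for consistency). *Fix $L\ge2$ and take $\alpha=1/n$.*

*(i) If $c>2$ and $K\ge K_0(c,L)$, then $\mathbb P(\hat K\ne K)\le2/n$ throughout $\Theta(n,K,c)$.*

*(ii) If $0<c<2$, $K\to\infty$ and $n\ge40K\log K$, then every estimator has worst-case error probability at least $1/2-o(1)$ over $\Theta(n,K,c)\cup\Theta(n,K-1,c)$.*

*(iii) Fix $\gamma\in[0,1)$, $\varepsilon\in(0,1)$ and $p_0>q_0>0$, with $p_0<1$ if $\gamma=0$. Let $G$ equal $p=p_0n^{-\gamma}$ on the diagonal and $q=q_0n^{-\gamma}$ elsewhere, let all sizes be $(1+o(1))m$, and put*

$$K_{\rm crit}=\frac{nD(p\|q)}{2(1-\gamma)\log n}\asymp\frac{n^{1-\gamma}}{\log n}.$$

*If $K\le(1-\varepsilon)K_{\rm crit}$, then $\mathbb P(\hat K=K)\to1$. If $(1+\varepsilon)K_{\rm crit}\le K=o(n)$, then both conclusions of Theorem 3.4 hold.*

Below the threshold, Theorems 3.1 and 3.4(i) give $\mathsf P_{K,p,q}(\hat K=1)\to1$. The output therefore jumps from $1$ to exactly $K$ as the signal crosses $2\log K$.

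### 3.4 Comparison with Existing Methods

Take balanced communities, with edge probabilities and gaps $p_a-q_a$ of order $n^{-\gamma}$.

| Method | Admissible order of $K$ | Sparsity |
|---|---|---|
| Lei (2016) | $n^{1/6-\varepsilon}$ | $\gamma=0$ |
| Wu et al. (2026) | $o(n^{(1-3\gamma)/6})$ | $\gamma<1/3$ |
| SMT | $n^{(1-3\gamma)/(4-3\gamma)}$ | $\gamma\le1/3$ |
| Any method needing a Kesten–Stigum signal | at most $n^{(1-\gamma)/2}$ | $\gamma<1$ |
| Algorithm 1 (optimal) | $n^{1-\gamma}/\log n$ | $\gamma<1$ |

For fixed $K$, Algorithm 1 needs only a sufficiently large constant average degree. Exact recovery, which SMT presupposes, requires $mD(p\|q)\gtrsim\log n$ (Chen and Xu, 2016). When $\log K=o(\log n)$, Algorithm 1 therefore counts the communities in models where that assumption cannot hold.

## 4. Discussion

Under A.1 and A.2, the minimax threshold for counting a growing number of communities is $\Lambda=2\log K$. To first order, an exact count with all parameters unknown needs no more signal than detecting that communities exist.

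The result has three limitations. First, Algorithm 1 takes exponential time. It is a benchmark and not a practical replacement for SMT, and we report no experiments. The low-degree bounds of Chin et al. (2025) for recovery suggest that fast methods cannot reach this threshold. Second, sharpness is in the minimax sense, and a particular heterogeneous model may be easier than its value of $\Lambda$ indicates. Third, outside A.1 and A.2, for example when $p/q\to\infty$, Proposition 3.3 gives only a sufficient condition.

## Supplement: Proofs

### S.1 Proof of Theorem 3.1

Take $h=g$ and condition on the edge totals within and between all communities. The edges within each community, and between each pair of communities, then form independent uniformly random subsets of the given sizes. For a fixed window, $|W|A(W)$ is thus a sum of independent hypergeometric variables with total mean $|W|\hat P_g(W)$.

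There are at most $\binom{|U|}{s}^j\le e^{\operatorname{pen}_U(W)}$ windows of order $s$ and type $j$ in $U$. By Lemma 2.1,

$$\mathbb P\{T(g)>t\}\le\sum_U\sum_{s\le|U|}\sum_{j=1}^2 2e^{-t}\le8ne^{-t}=\alpha.$$

Finally, $\hat K>K$ implies $T(g)>t$. ∎

**A concentration event.** Let $\mathcal E$ be the event that

$$|W|\,D\big(A(W)\|P(W)\big)\le\operatorname{pen}_U(W)+\tau \tag{4}$$

for every window in $U=[n]$ and in each $U=C_a\cup C_b$, $a\le b$. The sizes of these sets sum to $(K+1)n\le2n^2$. The same union bound, without conditioning, gives $\mathbb P(\mathcal E)\ge1-\alpha$.

If $T(h)\le t$, then also

$$|W|\,D\big(A(W)\|\hat P_h(W)\big)\le\operatorname{pen}_U(W)+\tau \tag{5}$$

for every window in $[n]$ or in a block of $h$. To prove Theorem 3.2 and Proposition 3.3, it therefore suffices to show that (4) and (5) cannot both hold when $h$ has $k<K$ blocks. This is a deterministic statement, so $h$ may depend on $A$ in any way. We drop the subscript $h$.

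### S.2 Proof of Theorem 3.2

Assume (4) and (5) with $k<K$. Put

$$\delta=\frac{\varepsilon}{75L^3},\qquad r=\Big\lceil\frac{72L^7}{\delta^2}\Big\rceil,\qquad I=\frac{m\Delta^2}{q}.$$

**Step 0: preliminary estimates.** By (2) and A.2,

$$\frac{\Delta^2}{4Lq}\le D(p_a\|q)\le\frac{L^3\Delta^2}{q}. \tag{6}$$

Hence $I\ge\Lambda/L^4\ge c_0(1+\tau/m)/L^4$. Also $m\ge I/L$, because $\Delta\le\min\{1,Lq\}$. Taking $c_0$ large therefore makes both $I$ and $m$ as large as needed.

By (2), $|x-y|\le2\sqrt{\min(x,y)D(x\|y)}+D(x\|y)$. It follows that

$$\min(x,y)\le2Lq\ \text{ and }\ D(x\|y)\le\Big(\frac{\delta}{3L}\Big)^2\frac{\Delta^2}{q}\quad\Longrightarrow\quad|x-y|\le\delta\Delta. \tag{7}$$

On $[q,p_a]$ we have $z(1-z)\ge q/L$. So (1) and (6) give

$$D(p_a-3\delta\Delta\,\|\,q+3\delta\Delta)\ge D(p_a\|q)-\frac{6L^2\delta\Delta^2}{q}\ge(1-24L^3\delta)D(p_a\|q). \tag{8}$$

Call a window in $U$ *local* if $|U|\le rLm$ and its order is $s\ge\delta m/(rL)$. Since $|W|\ge s^2/4$, a local window satisfies

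$$\frac{\operatorname{pen}_U(W)+\tau}{|W|}\le\frac{8\log(er^2L^2/\delta)}{s}+\frac{4\tau}{s^2}\le\frac{c_1(\varepsilon,L)(1+\tau/m)}{m}\le\Big(\frac{\delta}{3L}\Big)^2\frac{\Delta^2}{q}$$

for large $c_0$. Now (4), (5) and (7) yield two facts.

- (a) If $W$ is local in $C_a\cup C_b$, then $|A(W)-P(W)|\le\delta\Delta$. In particular $A(W)\le2Lq$.
- (b) If this $W$ is also local in a block of $h$, then $|\hat P(W)-P(W)|\le2\delta\Delta$.

Call a block *large* if it has at least $\delta m/L$ nodes, and *small* otherwise. Community $a$ *claims* a large block $V_i$ if $|C_a\cap V_i|>|V_i|/r$. It is *regular* if at most $\delta N_a$ of its nodes lie in small blocks.

**Step 1: no block is claimed twice.** Suppose that $a\ne b$ both claim $V_i$. Then $|V_i|<rLm$, and there are sets $S\subseteq C_a\cap V_i$ and $S'\subseteq C_b\cap V_i$ of a common size at least $\delta m/(rL)$.

The windows $\langle S\rangle$ and $\langle S,S'\rangle$ are local in both $C_a\cup C_b$ and $V_i$. Both have fitted density $\hat G(i,i)$, while their true densities are $p_a$ and $G(a,b)$. Fact (b) gives $\Delta\le4\delta\Delta$, which is false.

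**Step 2: every regular community claims a block.** Suppose that a regular community $a$ claims none. Let $S$ be the set of its nodes in large blocks, and put $s=|S|$ and $s_i=|S\cap V_i|$. Then

$$s\ge(1-\delta)N_a\ge\frac{m}{2L},\qquad rs_i\le|V_i|\ \text{ for all }i.$$

We bound the fitted density of $S$ by the observed density of a set $r$ times as large. With $A$ fixed, form a set $R$ by choosing $rs_i$ nodes uniformly from each $V_i$, independently. The expected number of edges inside $R$ is

$$\sum_{i<l}r^2s_is_l\,\hat G(i,l)+\sum_i\binom{rs_i}{2}\hat G(i,i)\ge r^2\binom s2\hat P(\langle S\rangle).$$

Hence some $R$ with $|R|=rs$ satisfies

$$\hat P(\langle S\rangle)\le\frac{s}{s-1}A(\langle R\rangle). \tag{9}$$

Note that $rs\ge Lm$. At most a fraction $Lm/(rs)\le2L^2/r$ of the pairs in $R$ share a community. Therefore

$$P(\langle R\rangle)\le q+2L^3\Delta/r\le q+\delta\Delta.$$

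Apply (4) with $U=[n]$. Since $\log(eK)+\tau/m\le\Lambda\le L^4I$,

$$D\big(A(\langle R\rangle)\|P(\langle R\rangle)\big)\le\frac{4\{\log(eK)+\tau/m\}}{rs}\le\frac{8L^5}{r}\,\frac{\Delta^2}{q}\le\Big(\frac{\delta}{3L}\Big)^2\frac{\Delta^2}{q}.$$

By (7), $A(\langle R\rangle)\le q+2\delta\Delta\le Lq$. Using (9) and $q/m\le\Delta/I$, we obtain for large $c_0$

$$\hat P(\langle S\rangle)\le q+2\delta\Delta+4L^2q/m\le q+3\delta\Delta.$$

On the other hand, $\langle S\rangle$ is local in $C_a$, so fact (a) gives $A(\langle S\rangle)\ge p_a-\delta\Delta$. Also $s-1\ge(1-2\delta)N_a$ for large $m$. By monotonicity of $D$, (8) and (3),

$$\binom s2D\big(A(\langle S\rangle)\|\hat P(\langle S\rangle)\big)\ge\frac s2\Big(1-\frac\varepsilon3\Big)\Lambda\ge\frac{s\Lambda}{2+\varepsilon}\ge s\Big\{\log K+\frac{c_0}{3}\Big(1+\frac\tau m\Big)\Big\}.$$

But (5) with $U=[n]$ bounds the left side by

$$s\log(en/s)+\tau\le s\{\log K+\log(2eL)+2L\tau/m\}.$$

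For large $c_0$ this is a contradiction.

**Step 3: counting.** Let $k_0$ be the number of small blocks. Together they contain at most $k_0\delta m/L$ nodes, and each irregular community supplies more than $\delta m/L$ of these. So at least $K-k_0$ communities are regular.

By Steps 1 and 2, the regular communities claim distinct large blocks. There are only $k-k_0$ large blocks, so $k\ge K$, a contradiction. ∎

### S.3 Proof of Proposition 3.3

Assume (4) and (5) with $k<K$. Some community $a$ holds a strict majority in no block. Put $S=C_a$, $s=N_a\ge2$ and $s_i=|S\cap V_i|$. We can choose $S'$ outside $C_a$ with $|S'\cap V_i|=s_i$ for all $i$.

Let $W=\langle S\rangle$ and $W'=\langle S,S'\rangle$. Then $P(W)=p_a$, $P(W')\le q_a$, and

$$s^2\hat P(W')=\sum_{i,l}s_is_l\,\hat G(i,l)\ge s(s-1)\hat P(W).$$

Consequently $\hat P(W)^{1/2}-\hat P(W')^{1/2}\le1/s$.

Let $\ell=\log(en/s)+\tau/s\ge1$. For each of $W$ and $W'$, the divergences in (4) and (5) with $U=[n]$ are at most $2\ell/(s-1)$. Four applications of (2) give

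$$\sqrt{p_a}-\sqrt{q_a}\le4\sqrt{\frac{2\ell}{s-1}}+\frac1s\le\Big(4\sqrt2+\frac12\Big)\sqrt{\frac{\ell}{s-1}}.$$

Since $(4\sqrt2+1/2)^2<40$, this contradicts the hypothesis. ∎

### S.4 Proof of Theorem 3.4

We use a truncated second moment, as do Arias-Castro and Verzelen (2014) for one dense subgraph and Banks et al. (2018) for Gaussian models. We evaluate it with the expansion of Fortuin and Kasteleyn (1972), which lets $K$ grow at any rate. All inequalities below are for large $n$.

Let $\mathsf Q$ be the Erdős–Rényi law with parameter $\bar q$. Put $M=\binom n2$, $\Delta=p-q$ and

$$\kappa=\frac{\Delta^2}{\bar q(1-\bar q)},\qquad\eta=\frac{\varepsilon}{50L^2}.$$

In Case II we have $N_a-1\le(n-1)/K$, so $\pi\le1/K$ in both cases. By (2), $\kappa\le L\Delta^2/q\le4L^2D(p\|q)$. Hence

$$\kappa\le L^2,\qquad\kappa m\le8L^2\log K. \tag{10}$$

For a labeling $\sigma$, let $Y_\sigma$ be the likelihood ratio of the SBM with labels $\sigma$ against $\mathsf Q$. The likelihood ratio of $\mathsf P_{K,p,q}$ is $Y=\mathbb E_\sigma Y_\sigma$. A pair $e$ inside a community contributes to $Y_\sigma$ the factor

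$$f_e=(p/\bar q)^{A_e}\{(1-p)/(1-\bar q)\}^{1-A_e}.$$

**Step 1: truncation.** Let $X_\sigma$ be the number of pairs with equal labels. Call $\sigma$ *good* if all its communities have size in $[(1-\eta)m,(1+\eta)m]$ and $X_\sigma\ge\pi M-nK^{-1/4}$.

In Case II every $\sigma$ is good. In Case I the size condition fails with probability at most $2Ke^{-\eta^2m/3}\to0$. The indicators in $X_\sigma$ are then pairwise independent, so $\operatorname{Var}X_\sigma\le M/K$, and the second condition fails with probability at most $K^{-1/2}$.

Let $F_\sigma$ be the event that

$$\prod_{e\in\langle S\rangle}f_e\le K^{(1-\varepsilon/4)|S|} \tag{11}$$

for every set $S$ with $|S|>\eta m$ that lies in one community of $\sigma$. We show that $F_\sigma$ is likely under the SBM with good labels $\sigma$.

Write $\log f_e=D(p\|\bar q)+\beta(A_e-p)$, where $\beta=\operatorname{logit}p-\operatorname{logit}\bar q\le L\Delta/q\le L^2$. Then $p\beta^2\le4L^4D(p\|q)$. With $\lambda=\eta/(4L^4)$ we have $\lambda\beta\le1$, so

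$$\mathbb Ef_e^\lambda\le\exp\{\lambda D(p\|q)+p\lambda^2\beta^2\}\le\exp\{\lambda(1+\eta)D(p\|q)\}.$$

Now $|S|\le(1+\eta)m$ and $(1+\eta)^2(1-\varepsilon/2)\le1-\varepsilon/3$. By Markov's inequality, (11) fails for a given $S$ with probability at most $K^{-\lambda\varepsilon|S|/12}$. So $F_\sigma$ fails with probability at most $K4^mK^{-\lambda\varepsilon\eta m/12}\to0$.

Define $\tilde Y=\mathbb E_\sigma[Y_\sigma\mathbf 1\{\sigma\text{ good}\}\mathbf 1_{F_\sigma}]$. Then $\tilde Y\le Y$ and $\mathbb E_{\mathsf Q}\tilde Y\to1$. It suffices to prove

$$\mathbb E_{\mathsf Q}\tilde Y^2\le1+o(1), \tag{12}$$

because then $\mathbb E_{\mathsf Q}|Y-1|\le\mathbb E_{\mathsf Q}(Y-\tilde Y)+\mathbb E_{\mathsf Q}|\tilde Y-1|\to0$.

**Step 2: reduction to cell sizes.** Fix good labelings $\sigma,\sigma'$. A *cell* is the intersection of a community of $\sigma$ with a community of $\sigma'$. Let $X$ be the number of pairs lying inside cells.

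In $\mathbb E_{\mathsf Q}[Y_\sigma Y_{\sigma'}\mathbf 1_{F_\sigma\cap F_{\sigma'}}]$, discard all constraints except (11) for the cells larger than $\eta m$. The resulting upper bound factorizes over the cells and the remaining pairs.

Let $\phi_e=\mathbf 1\{\sigma\text{ is constant on }e\}-\pi$, and define $\phi'_e$ likewise. An unconstrained pair contributes the nonnegative factor $1+\kappa\phi_e\phi'_e$. Since both labelings are good,

$$\sum_e\phi_e\phi'_e=X-\pi(X_\sigma+X_{\sigma'})+\pi^2M\le X-\pi^2M+2mK^{-1/4}.$$

Inside a cell, $\phi_e\phi'_e=1-b$ with $b=2\pi-\pi^2\le2/K$. By $1+y\le e^y$ and (10), the pairs outside cells contribute at most

$$\exp\{\kappa bX-\kappa\pi^2M+o(1)\}.$$

We distribute the factor $e^{\kappa bX}$ over the pairs inside cells. Define $w$ by

$$1+w=\{1+\kappa(1-b)\}e^{\kappa b}.$$

Then $w=\kappa+O(\kappa^2/K)$. By (10), $wm\le9L^2\log K$ and $(w-\kappa)\pi^2M=O(\kappa^2m^2/K)\to0$.

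A cell of size $x\le\eta m$ now contributes $\psi(x):=(1+w)^{\binom x2}$.

For a cell of size $x>\eta m$, bound one of the two copies of $\prod f_e$ by (11). The other copy has $\mathsf Q$-mean one. Since $x\le2m$, we also have $\kappa b\binom x2\le x$. So this cell contributes at most $\psi(x):=(eK^{1-\varepsilon/4})^x$.

Thus (12) will follow from

$$\mathbb E_{\sigma,\sigma'}\prod_{\text{cells }Z}\psi(|Z|)\le(1+o(1))\,e^{w\pi^2M}, \tag{13}$$

where $\sigma,\sigma'$ are independent and no longer required to be good.

**Step 3: expansion.** Give a graph the weight $w^{\#\text{edges}}$. For $x\le\eta m$, $\psi(x)$ is the total weight of all graphs on $x$ labelled nodes. Define $\omega=\omega_0+\omega_1$ as follows.

- For $2\le x\le\eta m$, let $\omega_0(x)=x^{x-2}w^{x-1}$ be the total weight of the trees on $x$ nodes. Let $\omega_1(x)$ be the total weight of the connected graphs that contain a cycle.
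- For $x>\eta m$, let $\omega_0(x)=0$ and $\omega_1(x)=\psi(x)$.

Splitting the graph on each small cell into its components gives

$$\prod_Z\psi(|Z|)\le\sum_{\mathcal B}\prod_{B\in\mathcal B}\omega(|B|)\,\mathbf 1\{\sigma,\sigma'\text{ are constant on }B\}. \tag{14}$$

Here $\mathcal B$ ranges over all families of disjoint subsets of $[n]$, each of size at least two. We claim that

$$\sum_{x\ge3}\binom nxK^{2-2x}\omega_1(x)\,e^{3x}\to0. \tag{15}$$

A connected graph with a cycle consists of a spanning tree and at least one more edge. So for $x\le\eta m$,

$$\omega_1(x)\le x^{x-2}w^{x-1}\big\{(1+w)^{\binom x2}-1\big\}\le(xw)^xe^{wx^2/2}\le(xwK^{1/10})^x.$$

Using $\binom nx\le(en/x)^x$, the corresponding term of (15) is at most

$$K^2(e^4wmK^{-9/10})^x\le K^{2-4x/5}.$$

These terms sum over $x\ge3$ to $O(K^{-2/5})$. For $x>\eta m$ the term is at most

$$K^2(e^5\eta^{-1}K^{-\varepsilon/4})^x\le K^{2-\varepsilon x/5}.$$

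These terms sum to $o(1)$ because $m\to\infty$. This proves (15).

**Step 4: Case I.** For a given family, the events in (14) are independent and have probabilities $K^{2-2|B|}$. Expand $\omega=\omega_0+\omega_1$.

The sets carrying $\omega_0$ specify a forest with weight $w/K^2$ per edge. All forests together weigh at most $(1+w/K^2)^M\le e^{w\pi^2M}$. The sets carrying $\omega_1$ contribute at most $\prod_B\{1+\omega_1(|B|)K^{2-2|B|}\}$, which is $1+o(1)$ by (15). This proves (13) in Case I.

**Step 5: Case II.** Write $(N)_x$ for the falling factorial and put $\theta_x=n^{-x}\sum_a(N_a)_x$. Then $\theta_2\le\pi$ and $\theta_x\le K^{1-x}$.

Suppose that $\mathcal B$ covers $v$ nodes. We have $(N)_{x+y}\le(N)_x(N)_y$ and

$$\log\frac{(n)_v}{n^v}\ge n\int_0^{v/n}\log(1-z)\,dz\ge-\frac{v^2}{n}.$$

Summing over the labels that the sets can receive therefore gives

$$\mathbb P(\sigma\text{ is constant on each }B\in\mathcal B)\le e^{v^2/n}\prod_{B\in\mathcal B}\theta_{|B|}. \tag{16}$$

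Put $\nu_x=\binom nx\omega(x)\theta_x^2$. Since $m<\log^2K$, we have $\nu_2\le w\pi^2M=O(\log^3K)$.

Moreover $\sum_{x\ge3}\nu_xe^{3x}\to0$. The $\omega_1$ part is covered by (15), and the $\omega_0$ part is at most

$$e^4n\sum_{x\ge3}(e^4wm/K)^{x-1}=O(K^{-1}\log^4K).$$

Considering $v\le n^{1/3}$ and $n^{1/3}<v\le n$ separately shows that

$$e^{2v^2/n}\le e^{2n^{-1/3}}+e^{3v-n^{1/3}}.$$

Insert (16) for both $\sigma$ and $\sigma'$ into (14), apply this inequality, and drop the disjointness constraint. The left side of (13) is then at most

$$e^{2n^{-1/3}}\exp\Big(\sum_{x\ge2}\nu_x\Big)+\exp\Big(\sum_{x\ge2}\nu_xe^{3x}-n^{1/3}\Big)\le(1+o(1))\,e^{w\pi^2M}+o(1).$$

This proves (13) in Case II, and with it part (i).

**Step 6: part (ii).** Let $\pi'\le1/(K-1)$ be the value of $\pi$ for $K-1$ communities. Define $q'$ by

$$(p-q')(1-\pi')=(p-q)(1-\pi).$$

The two models then have the same $\bar q$, and $q'-q=O(\Delta/K)$. By (1) and (2), $D(p\|q')=(1+o(1))D(p\|q)$. So part (i) applies to $(K-1,p,q')$ with constants $\varepsilon/2$ and $2L$. The triangle inequality completes the proof. ∎

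### S.5 Proof of Corollary 3.5

(i) By (6), $\log K\le\Lambda\le L^5m$. Hence $\tau=\log8+3\log K+3\log m\le(6+3L^5)m$. Condition (3) therefore holds with $\varepsilon=\min\{1,(c-2)/2\}$ once $K\ge K_0(c,L)$.

(ii) Fix $c'\in(c,2)$. We have $c'\log K/m<1/20<D(\tfrac12\|\tfrac13)$. By continuity there is $p\le1/2$ such that $q=2p/3$ satisfies $mD(p\|q)=c'\log K$.

With probability tending to one, the two models in Theorem 3.4(ii) lie in $\Theta(n,K,c)$ and $\Theta(n,K-1,c)$ respectively. The error probabilities of any estimator under the two laws sum to at least $1-o(1)$.

(iii) The case $K=1$ follows from Theorem 3.1. Otherwise A.1 and A.2 hold for a fixed $L$ and large $n$.

If $K\le(1-\varepsilon)K_{\rm crit}$, then eventually $\Lambda\ge(2+2\varepsilon)(1-\gamma)\log n$, while $\log K\le(1-\gamma)\log n$ and $\tau/m=O(1)$. So (3) holds.

If $K\ge(1+\varepsilon)K_{\rm crit}$, then $\log K\ge(1-\gamma-o(1))\log n$. Hence $mD(p\|q)\le\{2/(1+\varepsilon)+o(1)\}\log K$, and Theorem 3.4 applies. ∎

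## References

Abbe, E. and Sandon, C. (2018). Proof of the achievability conjectures for the general stochastic block model. *Comm. Pure Appl. Math.* 71.

Arias-Castro, E. and Verzelen, N. (2014). Community detection in dense random networks. *Ann. Statist.* 42.

Banks, J., Moore, C., Neeman, J. and Netrapalli, P. (2016). Information-theoretic thresholds for community detection in sparse networks. arXiv:1607.01760.

Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory* 64.

Cerqueira, A., Leonardi, F. and Matias, C. (2026). Sharp penalization for stochastic block model order estimation. arXiv:2612.10641.

Chen, Y. and Xu, J. (2016). Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *J. Mach. Learn. Res.* 17.

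Chin, B., Mossel, E., Sohn, Y. and Wein, A. S. (2025). Stochastic block models with many communities and the Kesten–Stigum bound. arXiv:2503.03047.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* 16.

Fortuin, C. M. and Kasteleyn, P. W. (1972). On the random-cluster model I. *Physica* 57.

Frick, K., Munk, A. and Sieling, H. (2014). Multiscale change point inference. *J. R. Stat. Soc. B* 76.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Hwang, N., Xu, J., Chatterjee, S. and Bhattacharyya, S. (2024). On the estimation of the number of communities for sparse networks. *J. Amer. Statist. Assoc.* 119.

Jha, C., Li, M. and Barnett, I. (2022). Multiple hypothesis testing to estimate the number of communities in sparse stochastic block models. arXiv:2201.04722. See also their later paper, arXiv:2507.15471.

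Jin, J., Ke, Z. T., Luo, S. and Wang, M. (2023). Optimal estimation of the number of network communities. *J. Amer. Statist. Assoc.* 118.

Le, C. M. and Levina, E. (2022). Estimating the number of communities by spectral methods. *Electron. J. Statist.* 16.

Lei, J. (2016). A goodness-of-fit test for stochastic block models. *Ann. Statist.* 44.

Rush, C., Skerman, F., Wein, A. S. and Yang, D. (2022). Is it easier to count communities than find them? arXiv:2212.10872.

Skeja, A., Gutiérrez Espinoza, D., Skerman, F. and Wein, A. S. (2026). Sharp low-degree thresholds for planted-vs-planted testing. arXiv:2606.05266.

Wang, Y. X. R. and Bickel, P. J. (2017). Likelihood-based model selection for stochastic block models. *Ann. Statist.* 45.

Wu, Y., Ding, X., Zhang, J., Lan, W. and Tsai, C.-L. (2026). A spectral inference method for determining the number of communities in networks. arXiv:2603.04315.

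Yan, B., Sarkar, P. and Cheng, X. (2018). Provable estimation of the number of blocks in block models. arXiv:1705.08580.

Yanchenko, E., Williams, J. P. and Martin, R. (2026). Universal inference for model selection on networks. arXiv:2606.30981.
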